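# Beyond Rank One: Fast Matrix Multiplication Sets the Optimal Width for Group Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer quadratic network trained with small logits on the multiplication table of a finite group $G$ develops neurons that have rank one in a single irreducible representation. We determine what this structure costs and how narrow a network can be without it. Let $D$ be the least integer such that the irreducible representations of dimension at most $D$ separate the elements of $G$. For every finite group we construct a perfectly accurate network of width $D^{\omega/3+\varepsilon}\,\mathrm{polylog}|G|$, where $\omega$ is the exponent of matrix multiplication. In particular, width $|G|^{3/8+o(1)}$ always suffices. Rank-one neurons need width $D$, up to logarithmic factors, to reach the same relative margin. At that margin the optimal exponent is exactly one third of an exponent of approximate matrix multiplication. For the groups $\mathrm{Sp}_{2N}(3)$ we prove, with no assumption on margins or weights, that the least possible rank of the weight matrices is $D^{2/3+o(1)}$. For these groups we also find widths and scales at which the minimum cross-entropy tends to zero while every rank-one network stays within a constant of chance loss.

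## 1 Introduction

Two questions recur in the study of what trained networks compute. One is *descriptive*: which features does training produce? The other concerns *efficiency*: could a much smaller network solve the same task with different features? An answer to the first does not settle the second, since features that are best for one neuron alone need not be best for many neurons together.

For group composition, the first question has a precise answer. Networks that learn modular addition use Fourier features (Nanda et al., 2023), and networks that learn other groups use irreducible representations, or *irreps* (Chughtai et al., 2023). He et al. (2026) proved that, under a small-logit approximation of the cross-entropy, each neuron of a quadratic network converges to one irrep and its dual, with aligned Fourier coefficients of rank one. They also gave a loss guarantee at width $M\gtrsim\log|G|$, where the implicit constant depends on a mean-field margin. It is natural to ask how far both results can be pushed:

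> *How narrow can a network be and still compose the elements of a finite group correctly? And do rank-one neurons reach this limit?*

**Main Contributions.** We keep the architecture of He et al. (2026). The relevant parameter of the group is the least $D$ such that the irreps of dimension at most $D$ separate its elements. We measure the margin relative to the root-mean-square logit. Let $\tilde\omega\in[2,\omega]$ be the exponent of the rank needed to approximate the matrix multiplication tensor to constant relative error (§4.1).

**Informal Theorem** (Theorems 4.2 and 4.3). *For every finite group, consider the networks with perfect accuracy and inverse-polylogarithmic relative margin. Up to factors $D^{o(1)}\,\mathrm{polylog}|G|$:*

1. ***(Optimal Width).** The least width is $D^{\tilde\omega/3}$.*
2. ***(Optimal Embedding Dimension).** The least rank of the weight matrices is $D^{2/3}$.*
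3. ***(Cost of Rank One).** The least width with rank-one neurons is $D$.*

The recent bound $\omega\le 9/4$ (OpenAI, 2026; see also Pass, 2026) places the optimal width between $D^{2/3}$ and $D^{3/4}$. We use that bound only for numerical values, since Strassen's algorithm already separates the first item from the third. For groups such as $\mathrm{SL}_2(\mathbb F_p)$, the hidden layer can be polynomially smaller than *every* non-trivial representation.

**Refined Results for Symplectic Groups.** A network might try to evade these lower bounds with huge weights and tiny margins. For $G=\mathrm{Sp}_{2N}(3)$ we show that perfect accuracy alone forces embedding dimension, and hence width, at least $D^{2/3-o(1)}$ (Theorem 5.1). This is sharp for the embedding dimension, and any larger exponent for the width would prove $\omega>2$. We also show that, at suitable width and scale, rank-one networks are far from minimizing the exact training objective (Theorem 5.2).

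### 1.1 Related Work

**Group Operations and Network Width.** The closest construction is due to Shutman et al. (2025). They bound the rank of the group tensor through ranks of matrix multiplication, and observe that training can find Strassen-type decompositions. Their construction, like those of Tian (2025) and Marchetti et al. (2026), reproduces the target exactly. For one-hot targets this takes at least $|G|-1$ neurons, even after centering. We ask for correct classification, and so need to multiply only matrices of side $D^{1/3}$.

For Abelian groups, where $D=1$, Gu et al. (2026) give a construction of width $O(\log|G|)$. Morwani et al. (2024) derive single-irrep neurons by maximizing a margin normalized by the *weights*; ours is normalized by the *logits*. Memana (2026) shows that a single ReLU neuron need not align with a frequency.

**Fast and Approximate Matrix Multiplication.** Our construction combines a three-sided form of Hutchinson's (1989) trace estimator with fast multiplication (Strassen, 1969). Valiant (2015) used fast multiplication to detect weak correlations. Karppa and Kaski (2019), Alman and Zhang (2023), and Uffenheimer and Weinstein (2025) study several notions of inexact multiplication. Lemma A.1(c) is a Frobenius-norm analogue of Schönhage's (1981) theorem on partial matrix multiplication.

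**Mixing and Sign Rank.** The single-term case of our mixing inequality is due to Gowers (2008) and Babai et al. (2008). The margin-free bound uses Forster's (2002) rescaling and a Huber-type reweighting in the spirit of Maronna (1976). Treating small irreps by hypercontractivity and large ones by dimension follows Ellis et al. (2024). The moment count in Lemma C.1 adapts the use of self-dual codes for Clifford groups (Gross et al., 2021; Helsen and Walter, 2023).

### 1.2 Summary of Notation

**General Notation.** We write $n=|G|\ge2$ and $\ell=\log_2 n$. Expectations over group elements are uniform, and $\|F\|_p=(\mathbb E|F|^p)^{1/p}$ for a function on $G^j$. The nuclear norm $\|F\|_*$ is the least value of $\sum_i\|F_i\|_2$ over decompositions $F=\sum_iF_i$ into products of one-variable functions. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The constant $C$ and those hidden in $\lesssim$ are absolute.

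**Group-Theoretic Notation.** A unitary irrep $\rho$ has dimension $d_\rho$ and character $\chi_\rho$. The Fourier coefficients of $\nu$ are $\hat\nu[\rho]=\mathbb E_g\,\nu(g)\rho(g^{-1})$, so that $\|\nu\|_2^2=\sum_\rho d_\rho\|\hat\nu[\rho]\|_{\rm F}^2$.

## 2 Group Composition with a Narrow Network

**Network Architecture.** On input $(x,y)\in G^2$, the logit of the label $z$ is
$$
f(x,y,z)=\frac1M\sum_{m=1}^M a_m\,\xi_m(z)\big(\theta^1_m(x)+\theta^2_m(y)\big)^2, \tag{1}
$$
where $a_m>0$ and $\theta_m^1,\theta_m^2,\xi_m\in\mathbb R^G$ are Euclidean unit vectors. Two neurons compute any product function, because
$$
4\,u(x)v(y)w(z)=w(z)\big(u(x)+v(y)\big)^2-w(z)\big(u(x)-v(y)\big)^2. \tag{2}
$$

**Measures of Size.** The *width* is $M$. The *embedding dimension* $r\le M$ is the largest of the ranks of the three weight matrices $(\theta^1_m)_m$, $(\theta^2_m)_m$ and $(\xi_m)_m$. The *Fourier rank* of a vector $\nu$ is $\sum_\rho\operatorname{rank}\hat\nu[\rho]$, and $s$ denotes its maximum over all weight vectors. The pattern of He et al. (2026), rank one on an irrep and on its dual, has $s\le2$. We call every network with $s\le2$ a *rank-one network*.

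**Accuracy and Loss.** The margin and the relative margin are
$$
\Delta=\min_{x,y}\ \min_{z\ne xy}\ \{f(x,y,xy)-f(x,y,z)\},\qquad \gamma=\Delta/\|f\|_2 .
$$
*Perfect accuracy* means $\Delta>0$. The average cross-entropy is
$$\mathcal R=\mathbb E_{x,y}\Big[\log\sum_z e^{f(x,y,z)}-f(x,y,xy)\Big].$$
Uniform guessing has $\mathcal R=\log n$.

**Separating Dimension.** Let $D$ be the least integer such that the kernels of the irreps of dimension at most $D$ intersect trivially. Always $D\le\sqrt n$. We have $D\asymp p$ for $\mathrm{SL}_2(\mathbb F_p)$, and $D=p-1$ for the affine group of $\mathbb F_p$, whose order is $p(p-1)$.

## 3 Warmup: Rank-One Neurons Are Schoolbook Multiplication

This section is informal; Lemma B.2 gives the precise statement.

**One Neuron.** Let $\pi$ be an orthogonal representation of dimension $d$, and let $u_1,u_2,u_3$ be independent standard Gaussian vectors. The basic rank-one vote is
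$$
\big(u_1^\top\pi(x)u_2\big)\big(u_2^\top\pi(y)u_3\big)\big(u_3^\top\pi(z^{-1})u_1\big).
$$
Its mean is $\operatorname{tr}\pi(xyz^{-1})$, which equals $d$ at the correct label. Its variance is of order $d^3$. About $d$ votes are therefore needed before the signal exceeds the noise.

**Many Neurons.** Now draw $k\approx d^{1/3}$ candidates for each $u_i$, as the columns of a matrix $U_i$, and add all $k^3$ votes. The variance has the same order as for independent votes. But the sum is
$$
\operatorname{tr}\big(U_1^\top\pi(x)U_2\cdot U_2^\top\pi(y)U_3\cdot U_3^\top\pi(z^{-1})U_1\big),
$$
the trace of a product of three $k\times k$ matrices. It uses only $k^2$ features of each element, and it can be evaluated with about $k^\omega$ products. The factors in those products are linear combinations of matrix entries, so their Fourier coefficients are no longer of rank one.

## 4 Main Results for General Groups

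### 4.1 Background: Approximate Matrix Multiplication

A *tensor of size $k$* is an element of $(\mathbb C^{k\times k})^{\otimes3}$. We write the entries of a simple tensor $a\otimes b\otimes c$ as $a_{ij'}b_{jl'}c_{li'}$, and call $(i,j')$, $(j,l')$, $(l,i')$ the three *slots*. The tensor rank is the least number of simple summands. Linear maps acting within slots do not increase it.

We also read a tensor $\mathsf T$ as an operator on $(\mathbb C^k)^{\otimes3}$, with row index $(i,j,l)$ and column index $(i',j',l')$. Its trace satisfies $\operatorname{Tr}(a\otimes b\otimes c)=\operatorname{tr}(abc)$. The identity operator is the matrix multiplication tensor $\mathsf M_k$, whose tensor rank is $k^{\omega+o(1)}$.

Let $\tilde R(k)$ be the least tensor rank of a $\mathsf T$ with
$$
\|\mathsf T-\mathsf M_k\|_{\rm F}\le\tfrac12\|\mathsf M_k\|_{\rm F}=\tfrac12k^{3/2}, \tag{3}
$$
and define $\tilde\omega=\inf_{k\ge2}\log_k(4\tilde R(k))$.

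**Lemma 4.1.** *We have $\tilde R(k)=k^{\tilde\omega+o(1)}$ and $2\le\tilde\omega\le\omega$.*

The proof is in §A.1.

### 4.2 Matching Upper and Lower Bounds

**Theorem 4.2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every finite group has the following two networks, each with relative margin $\gamma\ge1/(8\ell^2)$.*

*(i) A network with $M\le C_\varepsilon D^{\tilde\omega/3+\varepsilon}\ell^{11}$ and $r\lesssim D^{2/3}\ell^{11}$.*

*(ii) A rank-one network with $M\lesssim D\,\ell^{11}$.*

**Theorem 4.3.** *For every finite group, every network with relative margin $\gamma>0$ satisfies*
$$
\text{(i) } M\gtrsim\big(\gamma^2D/\ell^{48}\big)^{\tilde\omega/3},\qquad
\text{(ii) } r\ge\big(\gamma^2D/4\big)^{2/3},\qquad
\text{(iii) } Ms^3\ge\gamma^2D/4 .
$$

Both theorems are proved in Appendix B. We have not optimized the logarithms.

**Corollary 4.4.** *Among networks with $\gamma\ge1/(8\ell^2)$, the optimal sizes are as follows.*

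| Quantity | Any family with $D\to\infty$ and $\log n=D^{o(1)}$ | Worst group of order at most $n$ |
|---|---|---|
| Width | $D^{\tilde\omega/3+o(1)}$ | $n^{\tilde\omega/6+o(1)}$ |
| Embedding dimension | $D^{2/3+o(1)}$ | $n^{1/3+o(1)}$ |
| Width of a rank-one network | $D^{1+o(1)}$ | $n^{1/2+o(1)}$ |

The middle column is immediate. The last column follows from $D\le\sqrt n$ and from the affine groups.

- **Discussion of the Width.** The proof of Theorem 4.3(i) converts any narrow network into a low-rank approximation of $\mathsf M_k$. Thus fast multiplication is necessary as well as sufficient. The exponent is the same for all groups in the middle column.
- **Discussion of Rank One.** Since $\tilde\omega\le9/4$, rank-one networks for these groups are wider than necessary by a factor of at least $D^{1/4-o(1)}$. By Theorem 4.3(iii), a network of optimal width contains a weight vector of Fourier rank at least $D^{1/12-o(1)}$.

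### 4.3 Proof Sketch for the Lower Bounds

**Step 1: From a Margin to a Trace (§B.2).** Some pairs of labels are distinguished only by irreps of dimension at least $D$. Placing these Fourier blocks along a diagonal turns the network into a tensor $\mathsf T$ with $|\operatorname{Tr}\mathsf T|^2\ge(\gamma^2D/4)\|\mathsf T\|_{\rm F}^2$.

**Step 2: Fourier Rank and Embedding Dimension (§A.2).** The ratio $|\operatorname{Tr}\mathsf T|^2/\|\mathsf T\|_{\rm F}^2$ is at most the operator rank, which is at most $Ms^3$. A Loomis–Whitney argument bounds the same ratio by $r^{3/2}$.

**Step 3: Width (§A.2).** We flatten the spectrum of $\mathsf T$, symmetrize it, and compress it at random. The result has rank at most $M^3$ and approximates $\mathsf M_k$ for $k$ close to that ratio.

> **Takeaway for General Groups.** A network must collect about $D$ votes. Rank-one neurons cast one vote each. With arbitrary neurons, $M$ of them can cast about $M^{3/\tilde\omega}$ votes, and no more.

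## 5 Symplectic Groups: Dropping the Margin Assumption

For $G=\mathrm{Sp}_{2N}(3)$ with $N\ge3$, we have $D=(3^N\pm1)/2$ and $\log n\asymp\log^2D$ (see §C.1).

### 5.1 The Price of Perfect Accuracy

**Theorem 5.1.** *Consider any network with perfect accuracy.*

*(i) If $G=\mathrm{Sp}_{2N}(3)$ with $N\ge3$, then $M\ge r\ge D^{2/3}\exp(-C\sqrt{\log D})$.*

*(ii) If every non-trivial irrep of $G$ has dimension at least $d$, then $M\ge r\gtrsim d^{1/3}$.*

The proof is in §C.3. By part (i) and Theorem 4.2, the least embedding dimension for $\mathrm{Sp}_{2N}(3)$ is $D^{2/3+o(1)}$. The least width lies between $D^{2/3-o(1)}$ and $D^{\omega/3+o(1)}$.

For $\mathrm{SL}_2(\mathbb F_p)$, part (ii) gives $M\gtrsim n^{1/9}$. Hence no training method can make the condition $M\gtrsim\log|G|$ of He et al. (2026) sufficient with a constant independent of the group.

### 5.2 Minimizers of the Exact Risk

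We now take the Stage I objective of He et al. (2026). All scales equal a fixed $a$, and $\mathcal R$ is minimized over the unit vectors in (1). Neurons with evenly spread weights produce logits of order one when $a\asymp n^{3/2}$.

**Theorem 5.2.** *Let $G=\mathrm{Sp}_{2N}(3)$ with $N$ sufficiently large. Let $a=n^{3/2}D^{0.9}$ and $M\ge D^{0.94}$.*

*(i) The minimum of $\mathcal R$ is at most $1/n$.*

*(ii) Every configuration with $Ms^3\le D^{0.99}$ has $\mathcal R\ge\log n-1$.*

The proof is in §C.4. At $M=\lceil D^{0.94}\rceil$, every minimizer therefore contains a vector of Fourier rank above $D^{0.01}$.

At this width the open set $\{\mathcal R<1\}$ has positive probability under uniform initialization. Projected gradient flow started there has no rank-one limit point, because it never increases $\mathcal R$. So the almost-sure rank-one theorem, which was proved for the small-logit risk, cannot be extended to the exact risk at all scales.

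> **Takeaway for Symplectic Groups.** Vanishing margins do not lower the exponent $2/3$ of the embedding dimension. Outside the small-logit regime, the rank-one constraint can cost almost the entire loss.

## 6 Conclusion

At inverse-polylogarithmic relative margin, the optimal width for group composition has exponent $\tilde\omega/3$, while rank-one neurons have exponent $1$. Several questions remain. We do not know whether $\tilde\omega=\omega$, or whether the margin-free bound on the width can be raised from exponent $2/3$ to $\tilde\omega/3$. Our logarithmic factors dominate for symmetric groups, where $\log n>D$. Finally, our results concern existence and global minimizers. Whether training from a typical initialization finds networks of width $D^{1-c}$ is open.

## Appendix A. Trace Inequalities for Tensors

Multiplying the operator $\mathsf T$ on either side by $X_1\otimes X_2\otimes X_3$ acts within slots, so it does not increase tensor rank. For $J\subseteq\{1,2,3\}$, let $\mathsf T_J$ be the partial trace of $\mathsf T$ over the factors outside $J$. The factorwise Kronecker product of two tensors multiplies their sizes, traces and norms $\|\mathsf T_J\|_{\rm F}$. Its tensor rank is at most the product of the ranks.

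Condition (3) bounds the angle between $\mathsf T$ and $\mathsf M_k$ by $30^\circ$, so it implies
$$
|\operatorname{Tr}\mathsf T|^2\ge\tfrac34k^3\|\mathsf T\|_{\rm F}^2. \tag{4}
$$

### A.1 Proof of Lemma 4.1

First, $\tilde R$ is non-decreasing. Indeed, restrict each of the three factors to an independent random set of $k'\le k$ coordinates. Each entry of $\mathsf T-\mathsf M_k$ survives with probability at most $(k'/k)^3$, so some restriction satisfies (3).

Next take optimal tensors of sizes $k$ and $k'$, and scale their Kronecker product to have trace $(kk')^3$. By (4), its squared norm is at most $\frac{16}9(kk')^3$. Conjugate it by a tensor product of three independent Haar unitaries. The result has mean $\mathsf M_{kk'}$ and mean squared error at most $\frac79(kk')^3$. Averaging four independent copies gives $\tilde R(kk')\le4\tilde R(k)\tilde R(k')$.

Hence $k^{\tilde\omega}\le4\tilde R(k)\le(4\tilde R(k_0))^{\lceil\log_{k_0}k\rceil}$ for all $k,k_0\ge2$, which proves $\tilde R(k)=k^{\tilde\omega+o(1)}$. Taking $\mathsf T=\mathsf M_k$ gives $\tilde\omega\le\omega$. The flattening of $\mathsf M_k$ along one slot has $k^2$ equal singular values, so the Eckart–Young theorem gives $\tilde R(k)\ge3k^2/4$. ∎

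### A.2 Three Bounds on the Trace

**Lemma A.1.** *Let $\mathsf T\neq0$ have size $d$. The ratio $|\operatorname{Tr}\mathsf T|^2/\|\mathsf T\|_{\rm F}^2$ is at most:*

*(a) $Ms^3$, if $\mathsf T$ is a sum of $M$ simple tensors whose factors have matrix rank at most $s$;*

*(b) $\sqrt{r_1r_2r_3}$, if $\mathsf T\in E_1\otimes E_2\otimes E_3$ for subspaces $E_i\subseteq\mathbb C^{d\times d}$ of dimension $r_i$;*

*(c) $CL^{48}M^{3/\tilde\omega}$, where $L=1+2\log_2d$, if $\mathsf T$ has tensor rank at most $M$.*

*Proof of (a).* As an operator, $a\otimes b\otimes c$ is a Kronecker product with permuted columns. So $\mathsf T$ has operator rank at most $Ms^3$. Apply Cauchy–Schwarz to its singular values.

*Proof of (b).* Take orthonormal bases $(a_\alpha)$, $(b_\beta)$, $(c_\delta)$ of the $E_i$. By Cauchy–Schwarz the ratio is at most
$$
\sum_{\alpha,\beta,\delta}|\operatorname{tr}(a_\alpha b_\beta c_\delta)|^2=\operatorname{tr}(Q_1Q_2Q_3),\qquad Q_1=\sum_\alpha a_\alpha\otimes\overline{a_\alpha},
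$$
with $Q_2,Q_3$ defined likewise. Orthonormality gives $\|Q_i\|_{\rm F}^2=r_i$, and $|\operatorname{tr}(Q_1Q_2Q_3)|\le\prod_i\|Q_i\|_{\rm F}$.

*Proof of (c).* Let $\kappa\le d^3$ be the supremum of the ratio over tensors of size $d$ and rank at most $M$. Choose such a tensor with norm $1$ and squared absolute trace at least $\kappa/2$.

**Step 1: Flattening the Spectrum.** We process six sets of indices in this order: the three slots, then $\{i\}$, $\{j\}$, $\{l\}$. For each set, flatten the current tensor into a matrix whose rows carry that set. Order its singular values decreasingly and group them by position into intervals $[q,2q)$, with $q$ a power of two. This splits the tensor into at most $L$ orthogonal projections. Keep the one with the largest absolute trace.

The $q$-th squared singular value is at most $1/q$. So the retained flattening has rank at most $q$ and squared operator norm at most $1/q$. Every later index set is contained in this one or disjoint from it. Later projections therefore multiply this flattening on one side by a projection, and both bounds persist. All the projections act within slots.

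We end with a tensor $\mathsf S$ of rank at most $M$ and norm at most $1$, with
$$
\tau:=|\operatorname{Tr}\mathsf S|^2=\kappa/\beta,\qquad 1\le\beta\le2L^{12}.
$$
Call the six values of $q$, in order, $r_1,r_2,r_3,k_1,k_2,k_3$. Part (b) gives $r_1r_2r_3\ge\tau^2$. The operator $\mathsf S$ has rank at most $k_1k_2k_3$, so $k_1k_2k_3\ge\tau$.

**Step 2: Bounding Partial Traces.** Let a square matrix $X$ act on one of the six index sets, whose value is $q$. The resulting tensor $X\cdot\mathsf S$ has rank at most $M$, so
$$
|\operatorname{Tr}(X\cdot\mathsf S)|^2\le\kappa\|X\cdot\mathsf S\|_{\rm F}^2\le\kappa\|X\|_{\rm F}^2/q .
$$
For the set $\{i\}$ and for the first slot, this trace equals, respectively,
$$
\sum_{i,i_0}X_{i,i_0}(\mathsf S_{\{1\}})_{i_0,i}\qquad\text{and}\qquad
\sum_{i,j,i_0,j_0}X_{(i,j),(i_0,j_0)}(\mathsf S_{\{1,2\}})_{(i_0,j),(i,j_0)} .
$$
Maximizing over $X$ gives $\|\mathsf S_{\{1\}}\|_{\rm F}^2\le\kappa/k_1$ and $\|\mathsf S_{\{1,2\}}\|_{\rm F}^2\le\kappa/r_1$. The cyclic analogues hold too.

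Rotating the three factors cyclically permutes the slots, and so preserves tensor rank. Let $\mathsf S'$ be the Kronecker product of the three rotations of $\mathsf S$, scaled to have trace $1$. It has rank at most $M^3$, and the bounds above give
$$
\|\mathsf S'_J\|_{\rm F}^2\le\beta^3\tau^{-|J|}\qquad\text{for all }J\ne\emptyset .
$$

**Step 3: Random Compression.** Let $X_1,X_2,X_3$ be independent $k\times d^3$ standard complex Gaussian matrices. Put $X=X_1\otimes X_2\otimes X_3$ and $\mathsf W=X\mathsf S'X^*$. Then $\mathsf W$ has tensor rank at most $M^3$, and $\mathbb E\mathsf W=\mathsf M_k$. For a single factor, Wick's formula gives
$$
\mathbb E\langle X_1YX_1^*,X_1Y'X_1^*\rangle=k\operatorname{tr}Y\,\overline{\operatorname{tr}Y'}+k^2\langle Y,Y'\rangle .
$$
Applying this in all three factors yields
$$
\mathbb E\|\mathsf W-\mathsf M_k\|_{\rm F}^2=k^3\sum_{J\ne\emptyset}k^{|J|}\|\mathsf S'_J\|_{\rm F}^2 .
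$$
For $k=\lfloor\tau/(28\beta^3)\rfloor$, each of the seven summands is at most $1/28$. Hence either $k\le1$, or $k^{\tilde\omega}\le4\tilde R(k)\le4M^3$. In both cases $k+1\le3M^{3/\tilde\omega}$, and so $\kappa=\beta\tau\le84\beta^4M^{3/\tilde\omega}$. ∎

## Appendix B. Proofs for General Groups

### B.1 Proof of Theorem 4.2

Put $\eta=1/(2\ell^2)$.

**Lemma B.1.** *There is a random real irreducible orthogonal representation $\pi$, of dimension $d\le2D$, such that $\psi(g):=\mathbb E[\operatorname{tr}\pi(g)/d]\le1-\eta$ for all $g\ne1$.*

*Proof.* A strict chain of subgroups has at most $\ell$ steps. So we can choose at most $\ell$ irreps of dimension at most $D$ whose kernels intersect trivially. Pick one uniformly, and replace it by a uniformly random Galois conjugate $\rho$. Let $\pi$ be the real irreducible representation whose complexification contains $\rho$. Its normalized character is $\operatorname{Re}\chi_\rho/d_\rho$.

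Fix $g\ne1$ and one of the chosen irreps that is non-trivial on $g$. The normal closure of $g$ is generated by at most $\ell$ conjugates of $g$, and it fixes no non-zero vector of this irrep. Hence at least a $1/\ell$ fraction of the eigenvalues of $g$ differ from $1$. The Galois average of a primitive $j$-th root of unity is $\mu(j)/\varphi(j)$, which is at most $1/2$ for $j\ge2$. Thus $1-\psi(g)\ge\frac1\ell\cdot\frac1\ell\cdot\frac12$. ∎

Given $\pi$, let $k$ be the least power of two with $k^3\ge d$. Then $k\le d$ and $k<2d^{1/3}$. Let $\mathsf T$ be a real tensor satisfying (3), and let $U_1,U_2,U_3$ be independent $d\times k$ standard real Gaussian matrices. Define
$$
Y(x,y,z)=\frac{\big\langle\mathsf T,\ U_1^\top\pi(x)U_2\otimes U_2^\top\pi(y)U_3\otimes U_3^\top\pi(z^{-1})U_1\big\rangle}{d\operatorname{Tr}\mathsf T}. \tag{5}
$$

**Lemma B.2.** *Given $\pi$, for all $x,y,z$ we have $\mathbb EY=\operatorname{tr}\pi(xyz^{-1})/d$ and $\mathbb EY^2\le36$.*

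*Proof.* Each $U_i$ occurs twice in the numerator. Pairing these occurrences gives the mean $\operatorname{Tr}\mathsf T\cdot\operatorname{tr}\pi(xyz^{-1})$.

The square of the numerator has $27$ Wick pairings. For a pairing, let $J$ be the set of $i$ for which $U_i$ is paired across the two copies. The pairing with $J=\emptyset$ gives the squared mean. Each of the other $26$ is a product of two factors.

- The indices of range $k$ give the inner product of $\mathsf T_J$ with a partial transpose of itself. Its absolute value is at most $\|\mathsf T_J\|_{\rm F}^2\le k^{3-|J|}\|\mathsf T\|_{\rm F}^2$.
- The indices of range $d$ give a product of traces of orthogonal matrices. The cycle of three matrices in each copy is cut into $|J|$ paths, and each trace uses a path from both copies. So there are at most $|J|$ traces, and their product has absolute value at most $d^{|J|}$.

Using $k\le d\le k^3$ and (4), we get $\operatorname{Var}Y\le26\,d\,\|\mathsf T\|_{\rm F}^2/(\operatorname{Tr}\mathsf T)^2\le35$. ∎

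*Proof of Theorem 4.2.* A Gaussian polynomial of degree $j$ has $L^p$ norm at most $(p-1)^{j/2}$ times its $L^2$ norm, for $p\ge2$ (Janson, 1997, Theorem 5.10). Hence $(\mathbb E|Y|^p)^{1/p}\le6p^3$.

Let $\bar Y$ be the average of $Q$ independent copies of $Y$, each with its own $\pi$. Symmetrization and Khintchine's inequality give
$$
\big(\mathbb E|\bar Y(x,y,z)-\psi(xyz^{-1})|^p\big)^{1/p}\lesssim p^{7/2}/\sqrt Q .
$$
Take $p=6\ell$ and $Q=\lceil C\ell^{11}\rceil$, so that the left side is at most $\eta/8$. By Markov's inequality and a union bound, with probability at least $1-n^32^{-p}\ge7/8$,
$$
|\bar Y(x,y,z)-\psi(xyz^{-1})|\le\eta/4\qquad\text{for all }x,y,z. \tag{6}
$$
On this event $\bar Y$ has margin at least $\eta/2$ and $|\bar Y|\le2$. So its relative margin is at least $\eta/4=1/(8\ell^2)$.

Each real simple summand of $\mathsf T$ contributes one product function to (5), and hence two neurons by (2).

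For (i), let $\mathsf T$ be the real part of a tensor attaining $\tilde R(k)$. It satisfies (3) and has real rank at most $4\tilde R(k)$, so Lemma 4.1 gives the stated width. Within each copy, the weight vectors of each type lie in the span of $k^2$ matrix entries. This gives the bound on $r$.

For (ii), take $\mathsf T=\mathsf M_k$ with its $k^3\le16D$ schoolbook terms. Each weight vector has the form $g\mapsto u^\top\pi(g)v$. The complexification of $\pi$ has at most two irreducible summands, so this vector has Fourier rank at most $2$. ∎

### B.2 Proof of Theorem 4.3

For a set $S$ of irreps and a real function $T$ on $G^3$, define
$$
\Lambda_S(T)=\sum_{\rho\in S}d_\rho\,\mathbb E\big[T(x,y,z)\chi_\rho(xyz^{-1})\big].
$$
If $S$ contains all irreps, this equals $\mathbb E\,T(x,y,xy)$. For real $u,v,w$,
$$\Lambda_S(u\otimes v\otimes w)=\sum_{\rho\in S}d_\rho\operatorname{tr}\big(\hat u[\rho]^*\hat v[\rho]^*\hat w[\rho]\big).$$

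**Proposition B.3.** *Suppose $d_\rho\ge d$ for all $\rho\in S$. Let $T=\sum_{m\le M}u_m\otimes v_m\otimes w_m$, where all factors are real with Fourier rank at most $s$, and each of the three families spans at most $r$ dimensions. Then*
$$
d\,|\Lambda_S(T)|^2\le\min\{Ms^3,\ r^{3/2},\ C\ell^{48}M^{3/\tilde\omega}\}\,\|T\|_2^2,\qquad
|\Lambda_S(T)|\le\|T\|_*/\sqrt d .
$$

*Proof.* By Plancherel's theorem, the two maps
$$
\nu\mapsto\bigoplus_{\rho\in S}d^{1/6}d_\rho^{1/3}\,\mathbb E_g\,\nu(g)\rho(g^{\pm1})
$$
are contractions from $L^2(G)$ to block-diagonal matrices of size at most $n$. Apply the first in $x$ and $y$, and the second in $z$. This gives a tensor $\mathsf T$ with $\|\mathsf T\|_{\rm F}\le\|T\|_2$ and $\operatorname{Tr}\mathsf T=\sqrt d\,\Lambda_S(T)$. Lemma A.1 proves the first inequality. The second follows from the case $r=1$ and the triangle inequality. ∎

*Proof of Theorem 4.3.* Let $G_0$ be the intersection of the kernels of the irreps of dimension below $D$, with $G_0=G$ if $D=1$. It is non-trivial by the minimality of $D$. Let $S$ be the set of irreps that are non-trivial on $G_0$; they all have dimension at least $D$. Since $\sum_{\rho\notin S}d_\rho\chi_\rho=[G:G_0]\mathbf 1_{G_0}$,
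$$
\Lambda_S(f)=\mathbb E_{x,y}\,\mathbb E_{g\in G_0}\big[f(x,y,xy)-f(x,y,gxy)\big]\ge\Delta/2 .
$$
Put
$$
T=(I-\mathbb E_x)(I-\mathbb E_y)f=\frac2M\sum_ma_m(\theta_m^1-\mathbb E\theta_m^1)\otimes(\theta_m^2-\mathbb E\theta_m^2)\otimes\xi_m .
$$
The trivial irrep is not in $S$, so $\Lambda_S(T)=\Lambda_S(f)$. Also $\|T\|_2\le\|f\|_2$, and centering increases neither $r$ nor $s$. Proposition B.3 gives all three bounds. ∎

## Appendix C. Proofs for Section 5

We work in the following setting.

**(H)** The non-trivial irreps are split into two sets closed under duality. Those in $S_1$ have dimension at least $D_1$, and those in $S_2\neq\emptyset$ have dimension at least $D_2$. Let $\mathcal L$ be the space of real functions whose Fourier coefficients vanish on $S_2$. For some $p\ge4$ and $K\ge1$, every $\phi\in\mathcal L$ satisfies $\|\phi\|_p\le K\|\phi\|_2$.

Let $P$ be the orthogonal projection onto $\mathcal L$. The triangle inequality in $L^{p/2}$ extends (H) to vector-valued functions with coordinates in $\mathcal L$. Applying this one variable at a time gives the constant $K^j$ on $\mathcal L^{\otimes j}$, again for vector values. By duality and interpolation, every function $F$ on $G^j$ satisfies
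$$
\|P^{\otimes j}F\|_2\le K^j\|F\|_{p/(p-1)}\le K^j\|F\|_1^{1-2/p}\|F\|_2^{2/p}. \tag{7}
$$

### C.1 Moments of the Weil Representation

Let $G=\mathrm{Sp}_{2N}(3)$ with $N\ge3$, and write $e(t)=\exp(2\pi it/3)$. We use two published facts.

1. The Weil representation $\mathcal W$ on $\mathbb C^{\mathbb F_3^N}$ is faithful and unitary, and is the sum of two irreps of dimensions $(3^N\pm1)/2$. Up to unit scalars, its image contains the unitary Fourier transform, all invertible linear substitutions, and multiplication by $e(q(\cdot))$ for every quadratic form $q$ (Gérardin, 1977).
2. Every non-trivial irrep that occurs in neither $\mathcal W$ nor $\overline{\mathcal W}$ has dimension at least $(3^N-1)(3^N-3)/8$ (Tiep and Zalesskii, 1996, Theorem 5.2).

Let $S_1$ consist of the irreps in $\mathcal W$ and $\overline{\mathcal W}$. Then $D=(3^N\pm1)/2$, and we may take $D_1\asymp D$ and $D_2\asymp D^2$.

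**Lemma C.1.** *For every integer $t\ge2$, (H) holds with $p=2t$ and $K=3^{t+1}$.*

*Proof.* Let $\phi(g)=\sum_vA_v\mathcal W(g)_v$, where $v=(\alpha,\beta)\in\mathbb F_3^{2N}$ indexes the matrix entries. We may take $A^\top$ block-diagonal with respect to the two summands of $\mathcal W$. Schur orthogonality then gives $3^{-N}\|A\|_{\rm F}^2\le\|\phi\|_2^2$.

Call a quadratic form $q=q_1(\alpha)+\alpha^\top B\beta+q_2(\beta)$ *regular* if $B$ is invertible. More than half of all forms are regular, since $\prod_{i\ge1}(1-3^{-i})>1/2$. By fact 1, each regular $q$ has an element $g_q$ with $\mathcal W(g_q)_v=3^{-N/2}e(q(v))$, up to a common unit scalar. Extend the average from regular forms to all forms and expand:
$$
\mathbb E_{q\text{ regular}}|\phi(g_q)|^{2t}\le2\cdot3^{-Nt}\sum\prod_{i=1}^{2t}|A_{v_i}| ,
$$
where the sum is over tuples with $\sum_{i\le t}v_iv_i^\top=\sum_{i>t}v_iv_i^\top$.

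For such a tuple, the rows of the matrix $(v_1,\dots,v_{2t})$ span a totally isotropic subspace of $\mathbb F_3^{2t}$ for the form $\operatorname{diag}(I_t,-I_t)$. By Witt's theorem they lie in a subspace $V=V^\perp$ of dimension $t$. There are at most $3^{2t^2}$ such subspaces.

Fix $V$, and choose a set $I$ of $t$ coordinates onto which it projects bijectively. A vector of $V$ that vanishes off $I$ is orthogonal to all of $\mathbb F_3^I$, and so is zero. Hence $V$ also projects bijectively onto the complement of $I$. The tuples with rows in $V$ are therefore parametrized both by $(v_i)_{i\in I}$ and by $(v_i)_{i\notin I}$. By Cauchy–Schwarz they contribute at most $\|A\|_{\rm F}^{2t}$.

Thus $\mathbb E_q|\phi(g_q)|^{2t}\le2\cdot3^{2t^2}\|\phi\|_2^{2t}$. Applying this to $g\mapsto\phi(hg)$ and averaging over $h\in G$ gives $\|\phi\|_{2t}\le\sqrt2\cdot3^t\|\phi\|_2$. The same holds for $\overline{\mathcal W}$. Each function in $\mathcal L$ is an orthogonal sum of a constant and two such functions, which costs a further factor $\sqrt3$. ∎

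### C.2 Normalizing an Arbitrary Classifier

Rescaling all logits of an input by a positive number preserves its predicted label. For the inputs we can therefore use the following result.

**Forster's Theorem** (Forster, 2002). *Suppose $n\ge r$ and any $r$ of the $n$ vectors $u_x\in\mathbb R^r$ are linearly independent. Then there is an invertible $A$ such that the vectors $u'_x=\sqrt r\,Au_x/|Au_x|$ satisfy $\mathbb E\,u'_xu_x'^\top=I$.*

Labels cannot be rescaled freely. The next lemma rescales only a small fraction of them.

**Lemma C.2.** *Let $0<\epsilon\le1/2$ and $n\ge2(r+1)$. Suppose any $r+1$ of the $n$ points $w_z\in\mathbb R^r$ are affinely independent. Then there are weights $\lambda_z\in(0,1]$, equal to $1$ on a set $Z$ of density at least $1-\epsilon$, a point $c$ and an invertible $A$, such that $w'_z=\lambda_zA(w_z-c)$ satisfies*
$$
\mathbb E\,w'_z=0,\qquad \mathbb E\,w'_zw_z'^\top=I,\qquad |w_z'|^2\le r/\epsilon .
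$$

*Proof.* For small $\delta>0$ and $\lambda\in[\delta,1]^n$, put
$$
c=\frac{\mathbb E\lambda_zw_z}{\mathbb E\lambda_z},\qquad\Sigma=\mathbb E\lambda_z^2(w_z-c)(w_z-c)^\top,\qquad A=\Sigma^{-1/2}.
$$
The first two identities then hold, and $\mathbb E|w'_z|^2=r$. By Brouwer's theorem, the map $\lambda_z\mapsto\lambda_z+r/\epsilon-|w'_z|^2$, clipped to $[\delta,1]$, has a fixed point. At that point,
$$
\lambda_z<1\ \Rightarrow\ |w'_z|^2\ge r/\epsilon,\qquad\qquad \lambda_z>\delta\ \Rightarrow\ |w'_z|^2\le r/\epsilon .
$$
By the first implication and Markov's inequality, $\lambda_z=1$ for at least $(1-\epsilon)n\ge r+1$ labels. Affine independence then bounds $\Sigma$ from below, independently of $\delta$. As $c$ lies in the convex hull of the points, $\lambda_z=\delta$ would give $|w'_z|=O(\delta)$. For small $\delta$ this contradicts the first implication. So the second implication applies to every $z$. ∎

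From now on, $X\lessapprox Y$ means $X\le(2Kr^{1/p})^CY$. The next lemma shows that the inputs whose label lies in $Z$ control a bilinear function everywhere.

**Lemma C.3.** *Assume (H) and $D_2\ge16r^3$. Let $Z\subseteq G$ have density at least $1-1/(4K^4)$. Let $u_x,v_y\in\mathbb R^r$ satisfy $|u_x|^2=|v_y|^2=r$ and $\mathbb Eu_xu_x^\top=\mathbb Ev_yv_y^\top=I$. Let $h$ take values in a Euclidean space, and write*
$$
h(x,y)=\sum_mc_m\langle\alpha_m,u_x\rangle\langle\beta_m,v_y\rangle e_m
$$
*with unit vectors $\alpha_m,\beta_m,e_m$, coefficients $c_m\ge0$, and $\mathcal N=\sum_mc_m$ as small as possible. Then $A=\mathbb E[\mathbf 1_Z(xy)|h(x,y)|]$ satisfies*
$$
\mathcal N\lessapprox rA,\qquad\|P^{\otimes2}h\|_2\lessapprox A .
$$

*Proof.* We may assume $h\ne0$ and scale so that $\mathcal N=r$. Then $|h|\le r^2$.

**Step 1: A Weight Supported on $Z$.** For $\phi\in\mathcal L$, Cauchy–Schwarz gives
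$$\mathbb E[\phi^2\mathbf 1_{G\setminus Z}]\le\|\phi\|_4^2/(2K^2)\le\|\phi\|_2^2/2.$$
So the operator $\phi\mapsto P(\mathbf 1_Z\phi)$ on $\mathcal L$ has all eigenvalues at least $1/2$. Hence there is $\phi_0\in\mathcal L$ with $\|\phi_0\|_2\le2$ such that $W=\mathbf 1_Z\phi_0$ satisfies $PW=1$.

We have $\|W\|_p\le2K$. The function $W-1$ has $L^2$ norm at most $2$ and Fourier support in $S_2$. By Proposition B.3, every real function $g$ on $G^2$ satisfies
$$
\big|\mathbb E[g(x,y)W(xy)]-\mathbb Eg\big|\le2\|g\|_*/\sqrt{D_2}.
$$
Take $g=\langle h,\Psi\rangle$, where $\Psi$ is vector-valued and $\|\Psi\|_p\le K^2$. Hölder's inequality with exponents $p$, $p$ and $p/(p-2)$ gives
$$
\mathbb E\langle h,\Psi\rangle\le2K^3r^{4/p}A^{1-2/p}+2\|\langle h,\Psi\rangle\|_*/\sqrt{D_2}. \tag{8}
$$

**Step 2: The Nuclear Norm.** By isotropy and the duality of nuclear and spectral norms, there is a bilinear map $\Phi$ with $|\Phi(\alpha,\beta)|\le|\alpha||\beta|$ and $\mathbb E\langle h,\Phi(u_x,v_y)\rangle=\mathcal N$. Take $\Psi=\Phi(u_x,v_y)/r$. Then $|\Psi|\le1$, and the left side of (8) equals $1$.

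Write $\langle e_m,\Phi(\alpha,\beta)\rangle=\langle\alpha,\Phi_m\beta\rangle$, where $\Phi_m$ has operator norm at most $1$. The $m$-th term of $\langle h,\Psi\rangle$ is $c_m$ times the inner product of
$$
\langle\alpha_m,u_x\rangle u_x/\sqrt r\qquad\text{and}\qquad\langle\beta_m,v_y\rangle\Phi_mv_y/\sqrt r .
$$
Both have $L^2$ norm at most $1$. Thus $\|\langle h,\Psi\rangle\|_*\le r$, and the last term of (8) is at most $1/2$. It follows that $1\lessapprox A$, which is the first claim. It also follows that $A^{1-2/p}\lessapprox A$.

**Step 3: The Projection.** If $P^{\otimes2}h\neq0$, take $\Psi=P^{\otimes2}h/\|P^{\otimes2}h\|_2$. Then $\|\Psi\|_p\le K^2$, and the left side of (8) is $\|P^{\otimes2}h\|_2$.

Each kernel $\langle e_m,\Psi\rangle$ lies in $\mathcal L^{\otimes2}$, has rank at most $r$, and has $L^2$ norm at most $1$. So its singular values sum to at most $\sqrt r$, and its singular functions $\phi$ lie in $\mathcal L$. By Hölder's inequality,
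$$
\|\langle\alpha_m,u\rangle\phi\|_2\le\|\phi\|_p\,\|\langle\alpha_m,u\rangle\|_{2p/(p-2)}\le Kr^{1/p},
$$
and likewise in $y$. Hence $\|\langle h,\Psi\rangle\|_*\le K^2r^{2/p}r^{3/2}$. Now (8) gives $\|P^{\otimes2}h\|_2\lessapprox A+1\lessapprox A$. ∎

### C.3 Proof of Theorem 5.1

**Proposition C.4.** *Assume (H). Let $f(x,y,z)=\mathcal C(u_x,v_y,w_z)$, where $\mathcal C$ is a trilinear form on $\mathbb R^r$. If $f$ has perfect accuracy, then $\min\{D_1^{2/3},D_2^{1/3}\}\lessapprox r$. Here $D_1=\infty$ is allowed when $S_1$ is empty.*

*Proof.* We may assume $D_2\ge16r^3$ and $n\ge2(r+1)$, since otherwise the claim is immediate.

**Step 1: Normalization.** Perfect accuracy is an open condition, so we may perturb the vectors into general position. Apply Forster's theorem to $(u_x)$ and to $(v_y)$, absorbing the linear maps into $\mathcal C$. This multiplies each $f(x,y,\cdot)$ by a positive number. Then apply Lemma C.2 with $\epsilon=1/(4K^4)$, and set
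$$
T(x,y,z)=\lambda_z\,\mathcal C(u_x,v_y,w_z-c).
$$
Each slice $t=T(x,y,\cdot)$ is a non-zero linear function of $w'_z$. So $\mathbb Et=0$ and $\|t\|_\infty\le\sqrt{r/\epsilon}\,\|t\|_2$. Using $\|t\|_2^2\le\|t\|_1\|t\|_\infty$ and (7), we get
$$
\|t\|_2\lessapprox\sqrt r\,\|t\|_1,\qquad\|Pt\|_2\lessapprox\|t\|_1 . \tag{9}
$$

**Step 2: Accuracy Gives Correlation.** Let $\mu=\max_z\mathcal C(u_x,v_y,w_z-c)$. This maximum is attained at $z=xy$, and $\mu\ge0$ because $\mathbb Et=0$. As $0<\lambda_z\le1$, we have $t\le\mu$ everywhere. Hence $\mu\ge\mathbb E\max(t,0)=\|t\|_1/2$. Also $t(xy)=\lambda_{xy}\mu\ge\mathbf 1_Z(xy)\mu$.

Put $B=\mathbb E_{x,y}[\mathbf 1_Z(xy)\|T(x,y,\cdot)\|_1]>0$. The trivial irrep contributes $\mathbb ET=0$, so
$$
B/2\le\mathbb E\,T(x,y,xy)=\Lambda_{S_1}(P^{\otimes3}T)+\Lambda_{S_2}(T). \tag{10}
$$

**Step 3: Bounding the Correlation.** Apply Lemma C.3 to $h(x,y)=T(x,y,\cdot)\in L^2(G)$. With (9), it gives $\|T\|_*\lessapprox r^{3/2}B$. Apply it again to $h(x,y)=P[T(x,y,\cdot)]$. With (9), it gives $\|P^{\otimes3}T\|_2\lessapprox B$.

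The function $P^{\otimes3}T$ lies in a tensor product of three spaces of dimension at most $r$. So Proposition B.3 and (10) yield
$$
B\lessapprox B\Big(\frac{r^{3/4}}{\sqrt{D_1}}+\frac{r^{3/2}}{\sqrt{D_2}}\Big).
$$
Dividing by $B$ proves the claim. ∎

*Proof of Theorem 5.1.* Let the network have embedding dimension $r$. Every slice $f(\cdot,y,z)$ lies in the span of the constant function, the $\theta^1_m$, and the functions $\sum_ma_m\xi_m(z)(\theta^1_m)^2$ for $z\in G$. The last family spans at most $r$ dimensions. The same holds in $y$, and the slices in $z$ span at most $r$ dimensions. So Proposition C.4 applies with $2r+1$ in place of $r$.

For (i), we may assume $r\le D$. Use Lemma C.1 with $t=\lceil\sqrt{\log D}\rceil$. The factor hidden in $\lessapprox$ is then $\exp(O(\sqrt{\log D}))$, while $D_1^{2/3}\asymp D_2^{1/3}\asymp D^{2/3}$.

For (ii), take $S_1=\emptyset$ and $D_2=d$. Then $\mathcal L$ consists of the constants, so $K=1$ for every $p$. Let $p\to\infty$. ∎

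### C.4 Proof of Theorem 5.2

**Part (i).** In Strassen's decomposition of $\mathsf M_2$, six terms have norm $2$ and one has norm $2\sqrt2$. Its Kronecker powers decompose $\mathsf M_k$ into $k^{\log_27}$ terms whose norms sum to at most $16^{\log_2k}=k^4$. Use this decomposition in (5).

For a fixed matrix $b$, the value $\langle b,U_1^\top\pi(x)U_2\rangle$ is a Gaussian polynomial of degree two with second moment $d\|b\|_{\rm F}^2$. Its $L^4$ norm is therefore at most $3\sqrt d\,\|b\|_{\rm F}$. By Hölder's inequality, the $L^2$ norms of the product functions in $Y$ have expected sum at most
$$27k^4d^{3/2}/(k^3d)\lesssim D^{5/6}.$$
By Markov's inequality, some outcome of $\bar Y$ satisfies (6) and has such a sum $O(D^{5/6})$.

Multiply this $\bar Y$ by $4\log n/\eta$. Its margin becomes at least $2\log n$, so its loss is at most $1/n$. Since $\ell=D^{o(1)}$ and $(\log_27)/3<0.936$, for large $N$ it has the form $\sum_{i\le J}c_i\,u_i\otimes v_i\otimes w_i$ with Euclidean unit vectors, $c_i>0$, and
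$$
J\le M/8,\qquad\sum_ic_i\le n^{3/2}D^{5/6+o(1)}\le a .
$$

It remains to realize this function with equal scales. For $j\ge2$, every vector of length at most $j$ in $\mathbb R^G$ is a sum of $j$ unit vectors. For each $i$ and each sign, take $2+\lfloor Mc_i/(4a)\rfloor$ neurons with inputs $(u_i,\pm v_i)$. This uses at most $4J+M/2\le M$ neurons. Add the remaining neurons to any one of these sets. In each set, choose unit output vectors that sum to $\pm Mc_iw_i/(4a)$. By (2), the network computes the required logits.

**Part (ii).** Put $f_0=f-\mathbb E_zf$ and $T=(I-\mathbb E_x)(I-\mathbb E_y)f_0$. Then $T$ is $2a/M$ times a sum of $M$ products of centered weight vectors. Consequently
$$
\|T\|_2\le\|T\|_*\le2an^{-3/2}=2D^{0.9},\qquad\|T\|_1\le4\|f_0\|_1 .
$$
Lemma C.1 with $t=\lceil\sqrt{\log D}\rceil$ and (7) give $\|P^{\otimes3}T\|_2\le D^{o(1)}(1+\|f_0\|_1)$. The projection $P$ does not increase Fourier rank. So Proposition B.3 gives
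$$
\mathbb Ef_0(x,y,xy)=\Lambda_{S_1}(P^{\otimes3}T)+\Lambda_{S_2}(T)
\le\sqrt{\frac{Ms^3}{D_1}}\,\|P^{\otimes3}T\|_2+\frac{2D^{0.9}}{\sqrt{D_2}}\le o(1)\,(1+\|f_0\|_1).
$$

For any mean-zero function $\phi$ on $G$, Jensen's inequality gives
$$e^{\|\phi\|_1/2}\le\mathbb Ee^{\max(\phi,0)}\le1+\mathbb Ee^\phi\le2\,\mathbb Ee^\phi.$$
Apply this to each slice $f_0(x,y,\cdot)$. Since $f$ and $f_0$ have the same loss,
$$
\mathcal R\ge\log n-\log2+\tfrac12\|f_0\|_1-o(1)\,(1+\|f_0\|_1)\ge\log n-1
$$
for all sufficiently large $N$. ∎
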